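# WHEN CALIBRATION IS FREE: THE MINIMAX LABEL COST OF FORECAST SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two nearby interval forecasts are to be ranked by their expected score after calibration on $m$ new observations at miscoverage level $\alpha$. The existing guarantee bounds their score difference on blocks of size $m+1$, with constant 8, and spends labels in proportion to $m$. We find the optimal constant at every rank and then show that blocks are often the wrong unit. A plug-in estimate has an explicit, distribution-free confidence radius that grows with $m$ only through the covariance between scale and missed outcomes. Matching lower bounds give the minimax selection rate for every sample size and pool size. When intervals cannot collapse, the cost of resolving a small gap is proportional to $1/\alpha+\rho^2m$, where $\rho$ is the relative variation of the scale. A constant scale therefore removes the dependence on $m$, with no assumption on the population. Hölder smoothness of order $\beta$ lowers the exponent of $m$ to $\max\{1-\beta,1/2\}$. Allowing collapse restores the linear cost.

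## 1 INTRODUCTION

A grid operator must deploy one of two demand forecasts. The winner's 90 percent intervals will be calibrated on 9,999 new readings, and a million past readings are available for the choice. The guarantee of Anonymous (2027), which we call the source paper, treats this archive as 100 independent blocks. Must a larger calibration pool make the choice so much harder?

The source paper's central bound is a paired envelope for one block, and its examples show that a label cost linear in $m$ can occur. It leaves open the best constant at a given rank, general and smooth-population minimax rates, and a certificate that can be estimated for an unknown population.

**Contributions.** First, we determine the exact envelope at every rank (Section 3). Second, we prove a confidence radius that needs no blocks, and whose one population parameter is both bounded by design and estimable (Section 4). At constant scale its effective sample size is $\alpha N$, which is 100,000 in the example above. Third, we determine the minimax selection rate up to constants, for arbitrary and for smooth populations (Section 5). This is the main result. Fourth, we show that interval collapse alone can force the linear cost.

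| Scale | Population | Collapse | Labels per unit of $(c_{\max}\epsilon/\gamma)^2\log(1/\delta)$ |
|---|---|---|---|
| Constant | Arbitrary | Excluded | $1/\alpha$ |
| Varying | Smooth, $\beta\ge1/2$ | Excluded | $1/\alpha+\rho^2\sqrt{m/\alpha}$ |
| Varying | Smooth, $\beta<1/2$ | Excluded | $1/\alpha+\rho^2m^{1-\beta}\alpha^{-\beta}$ |
| Varying | Arbitrary | Excluded | $1/\alpha+\rho^2m$ |
| Constant | Arbitrary | Allowed | $m$ |

Table 1: Minimax orders for a small risk gap $\gamma$, endpoint distance $\epsilon$ and error probability $\delta$. The block envelope gives the upper bound $m$ in every row.

## 2 The Contrast After a Fresh Calibration

We keep the setting of the source paper. Two fixed forecasts $j\in\{a,b\}$ have endpoints $L_j(x)\le U_j(x)$ and half-widths $v_j(x)$. They share a scale $0<c_{\min}\le c(x)\le c_{\max}$ and satisfy

$$\max\{|L_a-L_b|,|U_a-U_b|\}\le\epsilon c\quad\text{everywhere}.\tag{1}$$

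Put $\rho=1-c_{\min}/c_{\max}$, $d=m+1$, $k=\lceil d(1-\alpha)\rceil$ and $s=d-k=\lfloor\alpha d\rfloor$. We assume $s\ge1$, so that intervals are finite.

The residual is $r_j=\max\{L_j-Y,Y-U_j\}/c$. Signed correction takes $q_j$ to be the $k$th smallest of $m$ pool residuals (Romano et al., 2019). Nonnegative correction takes its positive part. The issued interval is $[L_j-cq_j,U_j+cq_j]$, collapsed to its midpoint if the endpoints cross. Its score $S_j$ is its width plus $2/\alpha$ times its distance from $Y$ (Gneiting & Raftery, 2007).

The target is $D(P)=\mathbb E(S_a-S_b)$, where the pool and query are IID from $P$. The difference $S_a-S_b$ is bounded, so $D$ always exists. It equals the difference of the two fresh-calibration risks whenever those are finite.

Call the comparison *collapse-free* if it uses nonnegative correction, or signed correction with each $v_j/c$ constant. The second case includes split conformal prediction with absolute or normalized residuals. In the first case we replace every residual by its positive part, which changes no score. In both cases $q_j$ is then an untruncated order statistic and

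$$S_j=2v_j+2cq_j+\frac{2c}{\alpha}(r_j-q_j)_+.\tag{2}$$

**A path between the forecasts.** Let $\Delta=r_a-r_b$, so $|\Delta|\le\epsilon$, and let $r_\theta=r_b+\theta\Delta$ for $0\le\theta\le1$. Give each observation an independent uniform variable $\xi$. If its residual $r_\theta$ equals $t$, its upper rank is

$$V_\theta=P(r_\theta>t)+\xi P(r_\theta=t).$$

This rank is uniform on $[0,1]$, and $r_\theta$ is a nonincreasing function of it.

## 3 The Exact Envelope at Every Rank

On a block of $d$ observations, let $K_j$ be the mean of the $d$ leave-one-out scores. Proposition 2 of the source paper bounds $|K_a-K_b|$ by $c_{\max}\epsilon\min\{4/\alpha,\,4+4s/(\alpha d)\}\le8c_{\max}\epsilon$.

**Theorem 1 (Exact paired envelope).** *Under (1), for every $0<\alpha<1$, every finite rank and either correction, with ties and collapse allowed,*

$$|K_a-K_b|\le c_{\max}\epsilon\left(4+\frac{4s}{\alpha d}-\frac{6s}{d}\right).\tag{3}$$

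*For every such $\alpha$ and $m$, some pair of forecasts and some block attain equality under both corrections.*

The constant is a weighted mean of $4$ and $4/\alpha-2$, so it is strictly below the earlier one at every rank.

**Why a better envelope is not enough.** Take unit scale, widely spaced residuals and independent fair signs $\Delta=\pm\epsilon$. The sign at rank $k+1$ enters $K_a-K_b$ with coefficient at least $2k/d$. For $\alpha\le1/2$, the block variance is then at least $\epsilon^2$, however large $m$ is. Bounds based on the range or variance of a block cannot improve on the order $\epsilon\sqrt{d/N}$.

## 4 A Confidence Radius Without Blocks

From now on $\alpha\le1/2$ and $m\ge2$. Let $g$ be the $\mathrm{Beta}(s,k)$ density. Given $N$ IID selection observations, sort one forecast's residuals as $r_1\ge\dots\ge r_N$, carrying their scales along, and put

$$\widehat R=\frac2N\sum_lv_l+\frac2N\sum_i w_i\Big\{r_i\sum_lc_l+\frac1\alpha\sum_{l<i}c_l(r_l-r_i)\Big\},\qquad w_i=\int_{(i-1)/N}^{i/N}g.\tag{4}$$

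This is the expectation of (2) under the empirical law. Given the weights, sorting and prefix sums compute it in $O(N\log N)$ operations. It is defined even when $N<m$. Let $\widehat D=\widehat R_a-\widehat R_b$, and write

$$\Lambda=\log\frac4\delta,\qquad \eta=\frac1{\sqrt{\alpha d}}\le1,\qquad \tau=\sqrt{\frac{2\Lambda}{\alpha N}}+\frac{\Lambda}{3\alpha N}.$$

Dependence between scale and missed outcomes is measured by

$$\kappa=\frac1{c_{\max}}\int_0^1\big|\mathbb Ec-\mathbb E[c\mid V_\theta\le\alpha]\big|\,d\theta\ \le\ \rho.$$

Its sample version $\widehat\kappa$ compares the mean scale with the mean over the top $\alpha$ fraction of residuals $r_\theta$. Ties are broken by $\xi$, and the boundary observation is weighted fractionally.

**Theorem 2 (Distribution-free radius).** *For every collapse-free comparison satisfying (1), every law $P$, every $N\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,*

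$$|\widehat D-D|\le c_{\max}\epsilon\Big[(16+8\rho+25\eta)\,\tau+\kappa\min\{4,\,8\tau/\eta\}\Big].\tag{5}$$

*Also $|\widehat\kappa-\kappa|\le2\rho\tau$ with probability at least $1-\delta$.*

The leading part of $8\tau/\eta$ is $8\sqrt{2d\Lambda/N}$, which is the block radius. In (5) it is multiplied by $\kappa$, and so vanishes at constant scale.

**A certificate.** Replacing $\kappa$ by $\rho$ gives a radius known before any label is read. Replacing it by $\widehat\kappa+2\rho\tau$ gives a data-dependent radius with error probability at most $2\delta$. Switching from $b$ to $a$ only when $\widehat D$ plus the radius is negative controls harmful updates. A union bound handles several candidates.

Table 2 evaluates (5) on the example in Appendix N.9 of the source paper. There it is smaller even than the bounds that use knowledge of the population.

| Bound | Population knowledge | Radius |
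|---|---|---|
| Hoeffding with constant 8 | None | .01958 |
| Paired Efron–Stein (source paper) | Residual transport and regularity | .01208 |
| Structure-aware DKW (source paper) | Residual transport and regularity | .00236 |
| Theorem 2 | None | **.00158** |

Table 2: Unit scale, $\alpha=.1$, $m=9999$, $N=10^6$, $\epsilon=.01$ and $\delta=.05$.

## 5 The Minimax Label Cost of Selection

Let $\bar\Delta_\theta(u)=\mathbb E[\Delta\mid V_\theta=u]$ and $I=[\alpha/2,3\alpha/2]$. Fix $H\ge2$. For $0\le\beta\le1$, let $\mathcal P_\beta$ consist of the laws for which, for almost every $\theta$, a version of $\bar\Delta_\theta$ satisfies

$$|\bar\Delta_\theta(u)-\bar\Delta_\theta(u')|\le H\epsilon\,(|u-u'|/\alpha)^\beta,\qquad u,u'\in I.\tag{6}$$

Thus $\mathcal P_0$ contains every law. Appendix C.2 derives (6) from Hölder conditional densities, with no smoothness required of the forecasts.

Let $\gamma^*$ be the infimum of the gaps $\gamma>0$ for which some rule, using $N$ labels, picks the better forecast with probability at least $1-\delta$ under every $P\in\mathcal P_\beta$ with $|D(P)|\ge\gamma$. Define

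$$\zeta=\min\Big\{1,\sqrt{\frac{\Lambda}{\alpha N}}\Big\},\qquad \nu=\max\{1-\beta,\tfrac12\},\qquad \Gamma=\zeta+\rho\min\big\{\zeta\eta^{-\nu},\ \zeta^{\beta/(\beta+\nu)}\big\}.$$

**Theorem 3 (Minimax selection rate).** *There are a universal constant $C_0$ and a constant $C_H$ depending only on $H$ such that the following holds for all $N\ge1$, $0<\delta\le1/4$, $0\le\beta\le1$ and all admissible $m,\alpha,\rho$.*

*(a) Every collapse-free comparison satisfying (1) has $\gamma^*\le C_H\,c_{\max}\epsilon\,\Gamma$.*

*(b) Let $b$ be any forecast, let $c$ attain $c_{\min}$ and $c_{\max}$, and let $a$ be $b$ translated by $\epsilon c$. Then $\gamma^*\ge c_{\max}\epsilon\,\Gamma/C_0$. This remains true if the rule sees unlimited covariates and chooses adaptively which $N$ to label.*

**Corollary 1 (Label cost).** *Let $\gamma<c_{\max}\epsilon\,\eta^{\beta+\nu}/C_0$, or just $\gamma<c_{\max}\epsilon/C_0$ when $\rho=0$. In the worst collapse-free comparison, the number of labels necessary and sufficient to resolve the gap $\gamma$ is, up to factors depending only on $H$,*

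$$\frac{1+\rho^2(\alpha d)^{\nu}}{\alpha}\Big(\frac{c_{\max}\epsilon}{\gamma}\Big)^2\log\frac1\delta.$$

*Proof.* We always have $\Gamma\le(1+\rho\eta^{-\nu})\sqrt{\Lambda/(\alpha N)}$, so (a) gives sufficiency. By (b), a sufficient $N$ has $\zeta<\eta^{\beta+\nu}$, or $\zeta<1$ when $\rho=0$. The inequality is then an equality, and (b) gives necessity. □

**Where the exponents come from.** Calibration averages $\bar\Delta_\theta$ over a rank window of width $\alpha\eta$. The coefficient of that average is of order $\rho$, apart from a term that vanishes at the window's center. Noise among the observations in the window costs $\zeta\eta^{-1/2}$. Uncertainty about the window's position costs $\zeta\eta^{\beta-1}$. The two balance at $\beta=1/2$.

**Theorem 4 (The cost of collapse).** *Let $\beta=0$ and $0<\delta\le1/4$, and allow arbitrary signed comparisons satisfying (1). Then $\gamma^*\le Cc_{\max}\epsilon\min\{1,\sqrt{d\Lambda/N}\}$ for a universal $C$. One fixed pair of forecasts with constant scale attains this order for all $m,\alpha,N,\delta$.*

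Rare collapse costs little. Formula (2) exceeds the true score by $(2/\alpha-2)(-v_j-cq_j)_+$, and $v_j+cq_j$ differs between the forecasts by at most $2c\epsilon$. Hence (5) holds for any signed comparison after adding $4c_{\max}\epsilon\pi/\alpha$, where $\pi$ is the larger of the two collapse probabilities.

## 6 Related Work

**The comparison target.** The target, condition (1) and the block envelope come from Anonymous (2027). That paper also finds the exact constant for center-only changes at constant normalized width, by a piecewise-gradient argument that we extend. Its Equation 20 identifies the scale–miss covariance as the first-order sensitivity to calibration. Its Corollary 1 and Propositions 9 and 10 give linear label costs in particular atomic families, and we borrow its device of keeping the covariate law fixed.

Coelho (2026) proves a lower bound of order $\epsilon^2\log(1/\delta)/(\alpha\gamma^2)$ for fixed intervals that are not recalibrated. Corollary 1 shows that this order still suffices after collapse-free calibration at constant scale. Dhillon et al. (2024) give plug-in estimates and DKW intervals for one predictor's expected set size. The preprint arXiv:2612.43267 studies when conformal recalibration improves one forecast's expected interval score.

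**Concentration.** Block arguments (Hoeffding, 1963; Peel et al., 2010) have effective sample size $N/d$. Maurer (2022) obtains the projection variance with a worst-case remainder of order $d^2/N$. The deviation bound of Minsker & Yao (2026) requires $d^2\lesssim N$. Theorem 2 has neither restriction. Bounds for a single spectral risk (Prashanth & Bhat, 2019) need tail assumptions, which pairing lets us avoid.

**Borrowed tools.** The derivative of a quantile is known to be a conditional mean (Gouriéroux et al., 2000; Hong, 2009). Lemma 1 is a finite-pool version integrated along a path. Sorting one variable by another is the method of concomitants (Bhattacharya, 1974; Gribkova & Zitikis, 2017), and the weights in (4) are of the type used by Harrell & Davis (1982). Averaging dependent terms inside an exponential moment is Hoeffding's device. The lower bounds use the two-point method (Tsybakov, 2009).

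## 7 Conclusion

Pool size raises the worst-case cost of comparing nearby forecasts only when the scale varies or intervals collapse. Otherwise the number of expected misses sets the precision. With a varying scale, smoothness reduces the dependence on $m$ from linear to a square root.

## 8 Limitations

We assume a common scale, the global bound (1), and IID labels independent of fitting. Only Theorem 1 has an optimal constant. When $\alpha d$ is small, Hoeffding's inequality with (3) can be numerically tighter than (5). The rule for smooth populations uses $\beta$ when $N$ is small. The class $\mathcal P_\beta$ has no lower bound on the residual density, and our hard laws have residual spread much larger than $\epsilon$. The lower bounds therefore do not cover the fixed Lipschitz-quantile classes of the source paper's Proposition 11. We do not determine smooth rates under collapse, and we report no experiments.

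## GUIDE TO THE APPENDICES

Appendix A proves the envelope and Appendix B the confidence radius. Appendix C proves Theorem 3(a). Appendix D proves Theorems 3(b) and 4. By rescaling $c$ and the response, we take $c_{\max}=\epsilon=1$ throughout.

## A THE EXACT ENVELOPE

*Proof of Theorem 1.* Interpolate the raw endpoints linearly from $b$ to $a$. They stay ordered. Every endpoint, residual and correction has slope at most 1 in absolute value, and every score is continuous and piecewise affine. Cut the path into finitely many pieces, on each of which one ordering gives $r_{(1)}\le\dots\le r_{(d)}$ and each query stays in one of the cases below.

Each of the $k$ lowest queries has correction at least $r_{(k+1)}$ and is covered. Its score $U-L+2cq$ has absolute slope at most 4.

Each of the $s$ highest queries has signed correction $r_{(k)}$, which is at most its own residual. There are three cases.

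- If the correction is truncated to zero, the score is the raw score, with absolute slope at most $2/\alpha$.
- If the interval collapses, the score is $(2/\alpha)|Y-(L+U)/2|$, with the same bound.
- Otherwise $Y$ lies at or beyond an issued endpoint, say the upper one. The score is $-L+(1-2/\alpha)U+(2-2/\alpha)cq+2Y/\alpha$, with absolute slope at most $4/\alpha-2$.

Since $2/\alpha\le4/\alpha-2$, integration gives $|K_a-K_b|\le\{4k+s(4/\alpha-2)\}/d$, which is (3).

For equality take $c=1$, $Y=2$ and $b=[0,0]$ at all $d$ points, so $K_b=4$. Let $a=[-1,1]$ at $k$ points and $a=[-1,-1]$ at the other $s$. The residuals of $a$ are 1 and 3. Queries in the first group receive $[-4,4]$ and score 8. Those in the second receive $[-2,0]$ and score $2+4/\alpha$. The differences are $4$ and $4/\alpha-2$, and every correction is positive. □

## B CONCENTRATION ALONG THE RESIDUAL PATH

### B.1 A rank representation

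In this appendix $c$ may be any weight with values in $[0,1]$, whether or not it was used to form the residuals. Let $q_\theta$ be the $s$th largest of the $m$ pool residuals $r_\theta$. For an independent query put

$$\ell_\theta=c\{q_\theta+\alpha^{-1}(r_\theta-q_\theta)_+\},\qquad \Psi[c]=\mathbb E(\ell_1-\ell_0).$$

By (2), $D=2\mathbb E(v_a-v_b)+2\Psi[c]$. Suppressing $\theta$, write $\bar f(u)=\mathbb E[f\mid V_\theta=u]$ and

$$G(u)=\mathbb Ec-\frac1\alpha\int_0^u\bar c.$$

The function $G$ is $1/\alpha$-Lipschitz, $|G(\alpha)|\le1$, and $\kappa=\int_0^1|G(\alpha)|\,d\theta$.

**Lemma 1.** *For any uniform variables $V_\theta$ of which $r_\theta$ is a nonincreasing function,*

$$\Psi[c]=\int_0^1\!\!\int_0^1g(u)A_\theta(u)\,du\,d\theta,\qquad A_\theta(u)=\frac1\alpha\int_0^u\overline{c\Delta}+G(u)\bar\Delta(u).\tag{7}$$

*Proof.* The pool and query define $d$ lines $\theta\mapsto r_\theta$. Outside a finite set of $\theta$, two of them are tied only if they coincide. Let a star mark the pool observation with the $s$th smallest rank. At such $\theta$,

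$$\frac{d\ell_\theta}{d\theta}=c\Delta^*+\frac c\alpha(\Delta-\Delta^*)\mathbf 1\{V<V^*\}.\tag{8}$$

Ties do not matter, because tied lines have equal slopes. The rank $V^*$ has density $g$, we have $\mathbb E[\Delta^*\mid V^*=u]=\bar\Delta(u)$, and the query is independent of the pool. So (8) has conditional mean $A_\theta(u)$ given $V^*=u$. As $\ell_\theta$ is uniformly Lipschitz, Fubini's theorem gives (7). □

Sort the sample by increasing $V_\theta$, and let $\widehat f(u)$ be the value of $f$ at position $\lceil Nu\rceil$. A uniform $u$ selects a draw from the empirical law, and its residual is nonincreasing in $u$. Lemma 1 therefore gives the plug-in value $\widehat\Psi[c]$ when bars are replaced by hats. Define

$$e_f(u)=\int_0^u(\widehat f-\bar f).$$

### B.2 Integrated rank errors

**Lemma 2.** *Let $\mu$ be a finite nonrandom measure on triples $(\theta,u,f)$, where $f$ takes values in an interval of length $R_f$. With probability at least $1-\delta$,*

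$$\int|e_f(u)|\,d\mu\le\tau\int R_f\,(u\vee\alpha)\,d\mu.$$

We call the integral on the right the *cost*.

*Proof.* Adding a constant to $f$ leaves $e_f$ unchanged. Absorbing $R_f$ into $\mu$, assume $0\le f\le1$, and let $Q$ be the cost.

Let $P_N$ be the empirical measure and $\widehat u=P_N(V\le u)$. Then $\int_0^{\widehat u}\widehat f=P_N[f\mathbf 1\{V\le u\}]$. Also $\int_{\widehat u}^u\widehat f=t(u-\widehat u)$ for some random $t\in[0,1]$. Hence

$$e_f(u)=(P_N-P)[f\mathbf 1\{V\le u\}]-t\,(P_N-P)\mathbf 1\{V\le u\}.$$

This is affine in $t$, so $|e_f(u)|$ is at most the largest of the four averages

$$\pm(P_N-P)[(f-j)\mathbf 1\{V\le u\}],\qquad j=0,1.$$

Their IID centered summands are bounded by 1 and have variance at most $u$. Such a summand has log moment generating function at most $uB(\lambda)$, where $B(\lambda)=\lambda^2/\{2(1-\lambda/3)\}$ and $0<\lambda<3$ (Boucheron et al., 2013, Chapter 2). Thus

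$$\mathbb E\exp\{\lambda N|e_f(u)|-NuB(\lambda)\}\le4.$$

Apply Jensen's inequality with $\mu/|\mu|$, and then Markov's inequality. With probability at least $1-\delta$,

$$\lambda N\int|e_f(u)|\,d\mu\le NB(\lambda)\int u\,d\mu+|\mu|\Lambda\le NQ\{B(\lambda)+y\},\qquad y=\frac{\Lambda}{\alpha N}.$$

The choice $1/\lambda=1/3+1/\sqrt{2y}$ gives $\{B(\lambda)+y\}/\lambda=\tau$. □

**Lemma 3.** *Let $T$ have density $g$. Then $\mathbb E|T-\alpha|\le2\alpha\eta$, $\sup g\le2/(\alpha\eta)$, and*

$$\int g\,\frac{u\vee\alpha}{\alpha}\le1+\frac\eta2,\qquad \int|g'||u-\alpha|\frac{u\vee\alpha}{\alpha}\le1+5\eta,\qquad \int|g'|(u\vee\alpha)\le\frac2\eta+1.$$

*Proof.* We have $\alpha-1/d<\mathbb ET=s/d\le\alpha$, $\operatorname{Var}T\le\alpha/d=\alpha^2\eta^2$ and $1/d=\alpha\eta^2$. These give the bound on $\mathbb E|T-\alpha|$. They also give $\mathbb E(T-\alpha)_+\le\alpha\eta/2$, and with it the first integral.

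Since $k\ge2$, we have $g(1)=0$. The density is unimodal, with mode $u_0=(s-1)/(d-2)\in[\alpha-2/d,\alpha]$. If $s=1$, then $\int|g'|=m$. If $s\ge2$, Stirling's bound and $k-1\ge(d-2)/2$ give

$$\int|g'|=2g(u_0)\le2m\sqrt{\frac{d-2}{2\pi(s-1)(k-1)}}\le\frac{2m}{\sqrt{\pi(s-1)}}.$$

In both cases $\sup g\le\int|g'|\le2m/\sqrt{s+1}\le2/(\alpha\eta)$.

Integration by parts gives $\int|g'||u-u_0|=1$, so $\int|g'||u-\alpha|\le1+4\eta$. It also gives

$$\int_\alpha^1|g'|(u-\alpha)=\Pr(T>\alpha)\le1,\qquad \int_\alpha^1|g'|(u-\alpha)^2=2\mathbb E(T-\alpha)_+\le\alpha\eta.$$

Writing $u\vee\alpha=\alpha+(u-\alpha)_+$ finishes the proof. □

### B.3 Proof of Theorem 2

By Lemma 1, $(\widehat D-D)/2=e_{v_a-v_b}(1)+\int_0^1\mathcal E_\theta\,d\theta$, where

$$\mathcal E_\theta=\frac1\alpha\int g\,e_{c\Delta}+\int g\,\Big\{e_c(1)-\frac{e_c}{\alpha}\Big\}\widehat\Delta+\int gG\,(\widehat\Delta-\bar\Delta).\tag{9}$$

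Put $G^0=G-G(\alpha)$. Since $e_\Delta(0)=g(1)=0$,

$$\int gG^0(\widehat\Delta-\bar\Delta)=-\int(gG^0)'e_\Delta,\qquad |(gG^0)'|\le\frac{g+|g'||u-\alpha|}{\alpha}.\tag{10}$$

The functions $v_a-v_b$, $c\Delta$ and $\Delta$ have range length at most 2. The scale has range length at most $\rho$, and $|\widehat\Delta|\le1$. By Lemma 3, the width term, the first two terms of (9), and (10) have total cost at most

$$2+2(1+\tfrac\eta2)+\rho(2+\tfrac\eta2)+2(2+\tfrac{11}2\eta)\le8+2\rho+\tfrac{25}2\eta.$$

The remaining term is $\int_0^1G(\alpha)\int g(\widehat\Delta-\bar\Delta)\,du\,d\theta$. Its absolute value is always at most $2\kappa$. Alternatively, its inner integral equals $-\int g'e_\Delta$, which adds cost at most $2\kappa(2/\eta+1)\le4\kappa/\eta+2\rho$. The choice between these treatments is nonrandom. One application of Lemma 2, followed by doubling, proves (5).

Finally, $|\widehat\kappa-\kappa|\le\int_0^1\{|e_c(1)|+|e_c(\alpha)|/\alpha\}\,d\theta$, which has cost at most $2\rho$. □

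## C SMOOTH POPULATIONS

### C.1 Proof of Theorem 3(a)

Here $\lesssim$ hides factors depending only on $H$. If $\Lambda>\alpha N$, then $\Gamma\ge1$, and $|D|\le8$ by Theorem 1. Assume therefore that $\Lambda\le\alpha N$, so $\tau\le2\zeta$.

It suffices to estimate $D$ with error $\lesssim\Gamma$ and choose by the sign of the estimate. Failure probability $3\delta$ is enough, since replacing $\delta$ by $\delta/3$ changes $\Gamma$ by a bounded factor. Theorem 2 settles the cases $\beta=0$ and $\rho=0$.

Otherwise write $\Psi[c]=\Psi[1]-\rho\Psi[\tilde c]$, where $\tilde c=(1-c)/\rho\in[0,1]$. A constant weight has $G(\alpha)=0$. Appendix B.3 therefore estimates $\mathbb E(v_a-v_b)+\Psi[1]$ with error $\lesssim\zeta$ and failure probability $\delta$. It remains to estimate $\Psi[\tilde c]$.

**Sampling error.** We show that, at any admissible pool size, with probability at least $1-2\delta$,

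$$|\widehat\Psi[\tilde c]-\Psi[\tilde c]|\lesssim\zeta\eta^{-\nu}.\tag{11}$$

Let $\chi(u)=(1-4|u-\alpha|/\alpha)_+$. Repeat Appendix B.3 with $G^0=G-G(\alpha)\chi$, which vanishes at $\alpha$ and is $5/\alpha$-Lipschitz. All terms have bounded cost, except for a remainder of size at most

$$\int_0^1\Big|\int g\chi(\widehat\Delta-\bar\Delta)\,du\Big|\,d\theta.$$

Let $f_3$ equal $\bar\Delta$ outside $I$, and interpolate it linearly on $\lceil1/\eta\rceil$ equal cells of $I$. Put $f_2=\bar\Delta-f_3$ and $f_1=\Delta-\bar\Delta(V)$. Then $\Delta=f_1+f_2(V)+f_3(V)$, and we treat the three contributions in turn. Below, $\|\cdot\|_\Lambda$ is the $L^\Lambda$ norm; note that $\Lambda>2$.

*First contribution.* It is $\sum_i\tilde w_if_{1,(i)}$, where $\tilde w_i=\int_{(i-1)/N}^{i/N}g\chi$. Given the ranks, the variables $f_{1,(i)}$ are independent, centered and bounded by 2. By Cauchy–Schwarz and Lemma 3,

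$$\sum_i\tilde w_i^2\le\frac1N\int g^2\le\frac{2}{\alpha\eta N}.$$

Hoeffding's inequality therefore bounds its norm by a constant times $\zeta\eta^{-1/2}$.

*Second contribution.* It equals $-\int(g\chi)'e_{f_2}$. By (6), $|f_2|\le H\eta^\beta$. Lemma 3 gives it cost $\lesssim\eta^{\beta-1}$.

*Third contribution.* On $I$, the slope of $f_3$ is at most $2H\eta^{\beta-1}/\alpha$ in absolute value. Points outside $I$ are at distance at least $\alpha/4$ from the support of $\chi$, and $|f_3|\le1$. Hence, for $u$ in that support and every $u'$,

$$|f_3(u')-f_3(u)|\le4H\eta^{\beta-1}|u'-u|/\alpha.$$

The binomial Chernoff bounds give

$$\Pr\{|V_{(\lceil Nu\rceil)}-u|>y\}\le2\exp\{-Ny^2/(2u+2y)\}.$$

So $\|V_{(\lceil Nu\rceil)}-u\|_\Lambda\lesssim\sqrt{\alpha\Lambda/N}+\Lambda/N\le2\alpha\zeta$ on the support of $\chi$. By Minkowski's inequality, this contribution has norm $\lesssim\zeta\eta^{\beta-1}$.

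Integrate the first and third contributions over $\theta$ with Minkowski's inequality, and use $\Pr(|Z|>e\|Z\|_\Lambda)\le e^{-\Lambda}$. Apply Lemma 2 to all other terms. This proves (11).

**A smaller surrogate pool.** The function $A_\theta$ in (7) does not depend on $m$. With $y=|u-\alpha|/\alpha$, condition (6) and $|\bar\Delta|\le1$ give

$$|A_\theta(u)-A_\theta(\alpha)|\le2y+2Hy^\beta\quad\text{on }[0,1].$$

By Lemma 3 and Jensen's inequality, every pool size satisfies

$$\Big|\Psi[\tilde c]-\int_0^1A_\theta(\alpha)\,d\theta\Big|\lesssim\eta^\beta.\tag{12}$$

Let $\eta_*=\zeta^{1/(\beta+\nu)}$. If $\eta\ge\eta_*$, then (11) is already the minimum in $\Gamma$. Otherwise compute $\widehat\Psi[\tilde c]$ with $d'=\lfloor1/(\alpha\eta_*^2)\rfloor+1\ge3$ in place of $d$. Its parameter $\eta'$ lies in $[\eta_*/\sqrt2,\eta_*]$. By (11) at $d'$ and (12) at both sizes, the error is

$$\lesssim\zeta\eta_*^{-\nu}+\eta_*^\beta=2\zeta^{\beta/(\beta+\nu)}.\qquad\square$$

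### C.2 A sufficient condition

Suppose that, given $X$, the branches $(Y-U_b)/c$ and $(L_b-Y)/c$ have densities $f_\pm(\cdot\mid X)$ that are $\beta$-Hölder with constant $H_0$. Suppose also that, for each $\theta$, the interval of values of $r_\theta$ with ranks in $I$ lies above $2\epsilon$ and carries density at least $f_0>0$.

On that interval both forecasts use the same branch, so $\Delta$ is a function $\Delta_\pm(X)$ of the input and the branch. Thus

$$\mathbb E[\Delta\mid r_\theta=t]=\frac{\sum_\pm\mathbb E[\Delta_\pm f_\pm(t-\theta\Delta_\pm\mid X)]}{\sum_\pm\mathbb Ef_\pm(t-\theta\Delta_\pm\mid X)}.$$

This ratio is $\beta$-Hölder with constant $4H_0\epsilon/f_0$, and $t$ is a $1/f_0$-Lipschitz function of the rank. So (6) holds with $H=\max\{2,4H_0\alpha^\beta f_0^{-1-\beta}\}$.

## D THE LOWER BOUNDS

### D.1 A family of populations

Choose inputs with $c(x_0)=1-\rho$ and $c(x_1)=1$. Let $W$ have a positive density on $[0,1]$, equal to one on $[0,\alpha/3]$. Let $\sigma=\pm1$ satisfy $\mathbb E[\sigma\mid W]=\phi(W)$, where $|\phi|\le1/2$ and $\phi=0$ on $[0,\alpha/4]$.

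Set $X=x_0$ if $W\le\alpha/4$, and $X=x_1$ otherwise. If $x_0=x_1$, reveal this indicator as a free covariate. For a large $M$ put

$$Y=\begin{cases}L_b(X)-c(X)M(2-W),&\sigma=1,\\ U_b(X)+c(X)M(2-W),&\sigma=-1.\end{cases}$$

Then $r_b=M(2-W)$ and $\Delta=\sigma$. All residuals are positive, so the two corrections agree and nothing collapses. The covariate law is the same throughout the family.

Let $F$ be the distribution function of $W$, and $\varphi=\phi\circ F^{-1}$. As $M\to\infty$, the probability that any two of the $d$ residual lines cross tends to zero. Without a crossing, $\ell_1-\ell_0$ equals (8) with $V=F(W)$. Bounded convergence gives

$$D\longrightarrow2\int J\varphi,\qquad J(u)=\frac{\Pr(T>u)}{\alpha}+g(u)G(u),\tag{13}$$

where $G(u)=1-u/\alpha+\rho(1-\alpha)/4$ for $u\ge\alpha/4$.

**Two bounds on $J$.** Let $I_0=(\alpha/4,\alpha/3]$. Markov's inequality gives $\Pr(T\le\alpha/3)=\Pr\{\mathrm{Bin}(m,\alpha/3)\ge s\}\le2/3$. Since $G\ge0$ on $I_0$,

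$$\int_{I_0}J\ge\frac1{36}.\tag{14}$$

Next suppose $\rho\ge64\eta$ and $4\eta\le\omega\le1/16$. Let $\psi_\omega(u)=(1-|u-\alpha|/(\alpha\omega))_+$. If $\psi_\omega\le\psi\le1$ and $\psi$ vanishes on $[0,\alpha/4]$, Lemma 3 gives

$$\int J\psi\ge G(\alpha)\,\mathbb E\psi_\omega(T)-\frac{\mathbb E|T-\alpha|}\alpha\ge\frac\rho8\Big(1-\frac{2\eta}\omega\Big)-2\eta\ge\frac\rho{32}.\tag{15}$$

In this case we also have $\int_{\alpha/4}^1|J|\le1+\frac14+2\eta\le2$.

**Membership in $\mathcal P_\beta$.** In every law used below, $W$ has density one on $I'=(0.4\alpha,0.9)$, and $I'$ contains $F^{-1}(I)$. On $I'$ we will have $|\phi(w)-\phi(w')|\le\frac16(|w-w'|/\alpha)^\beta$.

The residual $r_\theta$ is a decreasing function of $W_\theta=W-\theta\sigma/M$. For large $M$, the quantiles $w$ of $W_\theta$ at levels in $I$ lie more than $1/M$ inside $I'$. Write $\phi_\pm=\phi(w\pm\theta/M)$. There $W_\theta$ has density $(2+\phi_+-\phi_-)/2\ge1/2$, and

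$$\mathbb E[\sigma\mid W_\theta=w]=\frac{\phi_++\phi_-}{2+\phi_+-\phi_-}.$$

Both partial derivatives of this ratio are at most 3 in absolute value, and $w$ is a 2-Lipschitz function of the rank. So (6) holds with constant $12\cdot\frac16=2\le H$.

### D.2 Proof of Theorem 3(b)

Put $t_0=1/144$. We construct three pairs of laws whose limiting contrasts are $\pm\gamma_0$. In the first two, $W$ is uniform and the laws use $\phi$ and $-\phi$. Their Kullback–Leibler divergence is then

$$\int\phi\log\frac{1+\phi}{1-\phi}\le3\int\phi^2.$$

**Pair 1: signs in the tail.** Take $\phi=t_0\zeta\mathbf 1_{I_0}$. By (13) and (14), $\gamma_0\ge t_0\zeta/18$. The divergence is at most $t_0^2\alpha\zeta^2$.

If $\rho<64\eta$, then $\Gamma\le65\zeta$ and this pair suffices. Otherwise set

$$\omega=\max\{4\eta,\ \zeta^{1/(\beta+\nu)}/16\}\le1/16.$$

**Pair 2: signs in the calibration window.** Take $\phi=t\psi_\omega$, with $t=t_0\min\{\omega^\beta,\zeta\omega^{-1/2}\}$. The Hölder condition holds because $t\min\{1,y/\omega\}\le t_0y^\beta$ for $y>0$. By (15), $\gamma_0\ge\rho t/16$. The divergence is at most $2\alpha\omega t^2\le2t_0^2\alpha\zeta^2$.

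**Pair 3: the position of the window.** Put $t=t_0\omega^\beta$ and $h=t_0\alpha\min\{\omega,\zeta\}$. Both laws use the same $\phi$. It equals a constant $t'$ on $I_0$ and equals $t$ on $(\alpha/3,\alpha(1-2\omega)]$. It then decreases linearly to zero at $\alpha(1+\omega)$ and stays zero. The Hölder condition on $I'$ holds as for Pair 2.

In the first law $W$ is uniform. In the second, mass $h$ is taken uniformly from $(0.9,1]$ and added uniformly to $(\alpha/3,0.4\alpha]$. The divergence of the second from the first is at most

$$\chi^2=h^2(15/\alpha+10)\le20t_0^2\alpha\zeta^2.$$

In rank coordinates, this change moves the ramp to the right by $h\le\alpha\omega$ and leaves the rest of $\varphi$ unchanged. Thus $\varphi$ increases by $\{th/(3\alpha\omega)\}\psi$, for a function $\psi$ admissible in (15).

Choose $t'$ so that the two limits in (13) sum to zero. By (14) and $\int_{\alpha/4}^1|J|\le2$, this needs only $|t'|\le72t\le1/2$. Then

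$$\gamma_0\ge\frac{\rho th}{96\alpha\omega}=\frac{t_0^2\rho}{96}\min\{\omega^\beta,\zeta\omega^{\beta-1}\}.$$

**Combining the pairs.** Use Pair 2 when $\beta\ge1/2$ and Pair 3 otherwise. Its gap is at least a universal constant times

$$\rho\min\{\omega^\beta,\zeta\omega^{-\nu}\}\ge\frac\rho{16}\min\{\zeta\eta^{-\nu},\zeta^{\beta/(\beta+\nu)}\}.$$

So this pair or Pair 1 has $\gamma_0\ge2\Gamma/C_0$, for a universal $C_0$. Fix $M$ large enough that both of its laws lie in $\mathcal P_\beta$ and have contrasts of opposite signs and size at least $\gamma_0/2$.

Covariates and labels at $x_0$ have the same law in both worlds. Since $\Pr(X=x_1)\ge7/8$, a label at $x_1$ carries divergence at most $23t_0^2\alpha\zeta^2\le23t_0^2\Lambda/N$. By the chain rule, any adaptive record with $N$ labels has divergence at most $23t_0^2\Lambda<\Lambda/6$.

By data processing, a rule that is correct with probability $1-\delta$ in both worlds needs divergence at least $(1-2\delta)\log\{(1-\delta)/\delta\}$. For $\delta\le1/4$ this exceeds $\Lambda/6$. No such rule exists, so $\gamma^*\ge\Gamma/C_0$. □

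### D.3 Proof of Theorem 4

If $N\ge d$, apply Hoeffding's inequality to $\lfloor N/d\rfloor$ independent block contrasts, each with mean $D$ and absolute value at most 8. Together with $|D|\le8$, this gives the upper bound for every $N$.

For the lower bound take inputs $x\ge0$, unit scale, $b(x)=[-x,x]$ and $a(x)=[-x+1,x+1]$. Use the variables $(W,\sigma)$ of Appendix D.1, with $M>1$.

- If $W\le\alpha/4$, set $X=0$ and $Y=1/2$. Both residuals equal $1/2$.
- Otherwise set $X=3M$ and $Y=-\sigma M(2-W)$. Then $r_b=-M(1+W)$ and $\Delta=\sigma$.

Every correction exceeds $-3M$, so a query at $3M$ never collapses and obeys (2). For a query at 0, either both corrections equal $1/2$ and both scores equal 1, or both intervals collapse and both scores equal $1/\alpha$. Such queries contribute nothing to the contrast. Therefore

$$D=2\Psi[\mathbf 1\{X\ne0\}].$$

The observations at 0 occupy the top ranks and have identical residual lines. Hence (13) holds with $\rho=1$. Appendix D.2, applied with $\rho=1$ and $\beta=0$, gives

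$$\gamma^*\ge\min\{1,\zeta/\eta\}/C_0=\min\{1,\sqrt{d\Lambda/N}\}/C_0.\qquad\square$$
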